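# Universal robust memory in Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillar and Tran found Hopfield networks that recall every large clique from heavy noise, and observed that permutations admit no such network. This raises the question of which prescribed families of patterns can be stored robustly. We answer it for networks that are allowed a few hidden neurons. With $O(\log n)$ of them and polynomial weights, a classical network on $n$ visible neurons runs any polynomial-time decoder for balanced patterns that overwrites its input using logarithmic scratch space. The cost is $O(\sqrt n)$ additional input errors, and every such network is in turn a decoder of this kind. The same construction, with $o(n)$ hidden neurons, stores the isomorphism class of any graph up to its information-theoretic noise threshold. In particular, it recovers hidden cliques of logarithmic size. Finally, $O(\log n)$ hidden neurons raise the number of random patterns that can be stored from at most $2n$ to $\Theta(n^2)$, with robustness index $1/2$. Both the logarithm and the square are optimal.

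---

**Introduction.** A Hopfield network [1] recalls a binary pattern by descending a quadratic energy, one neuron at a time. On $n$ neurons it can hold at most $2n$ random patterns as fixed points [2]. Structured families escape this bound. Hillar and Tran [3] stored all cliques on half the vertices of a graph, with one neuron per edge, and showed that recall survives any noise rate below $1/2$. Later constructions store more patterns [4, 5], up to $2^{\Omega(n)}$ with linearly many constraint neurons [6]. In each case the patterns are chosen to suit the network. Less is known when they are prescribed. For example, the isomorphism class of any graph can be made a set of fixed points [7], but this says nothing about recall from noise.

Hidden neurons are known to help. Hopfield networks of polynomial size can carry out general computations [8], and a linear increase in size suffices to simulate any convergent asymmetric network [9]. These simulations spend several neurons on each bit of working memory. In two-layer associative memories, either the capacity is at most linear in the number of hidden neurons [10], or the memories are combinations of a few basic patterns [11].

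In this letter, we show that the visible neurons can themselves serve as a random-access memory, one bit per neuron, operated by logarithmically many hidden neurons. The synapses between visible neurons become a readable table. Robust storage then reduces to a question about decoding algorithms, which we settle for graph isomorphism classes and for random patterns.

**Background.** A Hopfield network has symmetric weights $J_{ef}$ with zero diagonal, thresholds $\theta_e$, and energy $E=-\frac12\mathbf x^\top\mathbf J\mathbf x+\theta^\top\mathbf x$. Updating neuron $e$ sets it to $1$ if its *field* $\sum_f J_{ef}x_f-\theta_e$ is positive, and to $0$ otherwise. A *sweep* updates every neuron once. As in [3], sweeps follow a fixed order drawn uniformly at random. Our constructions for Theorems 1 and 3(a) work for all orders, even ones that change between sweeps.

We split the neurons into $n$ *visible* and $h$ *hidden* ones, all obeying the same update rule. The *weight* $|\mathbf x|$ of a word is its number of ones, and $\mathbf x\in\{0,1\}^n$ is *balanced* if $|\mathbf x|=n/2$. The *$p$-corruption* $\mathbf x_p$ flips each bit independently with probability $p$, where $0<p<1/2$.

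A sequence of networks *robustly stores* families $X_n\subseteq\{0,1\}^n$ *at noise $p$* if the following holds. Each $\mathbf x\in X_n$ has a hidden state $\mathbf z$, its *tag*, such that $(\mathbf x,\mathbf z)$ is a fixed point. The dynamics reaches this fixed point with probability tending to $1$, uniformly in $\mathbf x$, from each of the two cues
$$(\mathbf x_p,\mathbf z_p)\qquad\text{and}\qquad(\mathbf x_p,\mathbf 0).$$
The first cue is the requirement of [3] applied to all $n+h$ neurons. The second prevents the tag from revealing the answer. The *robustness index* is the supremum of such $p$.

Let $\log_2 n\le s\le n$. A map on $\{0,1\}^n$ is *computed in place with size $s$* if a Turing machine, fixed independently of $n$, turns input into output on a binary tape of exactly $n$ cells. The machine may use $O(s)$ scratch cells, $2^{O(s)}$ steps, and a read-only table of $O(n^2s)$ bits that depends on $n$.

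**Results.** Our first theorem says that Hopfield networks and in-place algorithms have essentially the same decoding power.

**Theorem 1.** *Let $f$ map $\{0,1\}^n$ to balanced words and be computed in place with size $s$. There is a Hopfield network with $O(s)$ hidden neurons, integer parameters of magnitude $2^{O(s)}$, and a tag $\mathbf z$, with the following property. From any state $(\mathbf y,\mathbf 0)$, the dynamics converges in $2^{O(s)}$ sweeps to $(f(\mathbf y'),\mathbf z)$, where $\mathbf y'$ differs from $\mathbf y$ in at most $\big||\mathbf y|-n/2\big|+O(1)$ places. The same holds from $(\mathbf y,\mathbf z_p)$ with probability at least $1-(1-p^2)^s$.*

*Conversely, fix any network obeying these bounds on hidden neurons and parameters, and fix an update order. The map from $\mathbf y$ to the visible part of the attractor of $(\mathbf y,\mathbf 0)$ is computed in place with size $s$.*

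If $\mathbf y$ is a corrupted balanced pattern, the additional errors typically number $O(\sqrt n)$. For instance, the bit-flipping decoder for expander codes [12] has size $\log_2 n$. The balanced words in a coset of such a code are therefore robustly stored with $O(\log n)$ hidden neurons, where [6] uses linearly many.

The mechanism is a single family of synapses between visible neurons:
$$J_{ij}\ \propto\ -2L+2\Lambda(i-j)^2+T_{ij},\qquad L\gg\Lambda\gg T_{ij}.$$
The uniform inhibition $L$ freezes every word of a given weight. Raising the preferred weight by one half allows one more neuron to fire. Hidden neurons select neuron $j$ by shaping the remaining field into the parabola $-\Lambda(i-j)^2$, which takes only three numbers. When $j$ fires, its synapses turn the parabola upside down, so the neurons that were already active stay active. The exact threshold at which $j$ fires reveals the table $T$.

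The hidden neurons form a clocked circuit with geometrically decreasing weights, an idea taken from [8, 13, 14]. We arrange for noise in this circuit to restart it.

We next consider prescribed families. Call $X_n$ *succinct* if its patterns have names of $s$ bits, with $\log_2n\le s=o(n)$, such that a machine with $O(s)$ cells and a table of $O(n^2)$ bits can recognize names and compute any bit of the named pattern. A pattern may have several names. The isomorphism class of any graph on $v$ vertices is succinct, with $n=\binom v2$ and vertex permutations as names.

Let $\alpha^*$ be the supremum of those $p$ for which $\mathbf x$ is the unique pattern nearest to $\mathbf x_p$ with probability tending to $1$, uniformly in $\mathbf x\in X_n$. Put $\alpha^*=0$ if there are none.

**Theorem 2.** *Every succinct family is robustly stored at all noise levels $p<\alpha^*$ by networks with $O(\sqrt{ns})=o(n)$ hidden neurons. If each $X_n$ is an orbit of a group of coordinate permutations, then no sequence of networks stores it at any $p>\alpha^*$.*

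The cliques of [3] have $\alpha^*=1/2$, and permutation matrices have $\alpha^*=0$. For smaller cliques, Hopfield networks attain the information-theoretic threshold of [15].

**Corollary 1.** *Fix $p$ and $\epsilon>0$, and put $I(p)=(1-2p)\ln\frac{1-p}{p}$. If $k\ge(2+\epsilon)\ln v/I(p)$, the $k$-cliques on $v$ vertices can be robustly stored at noise $p$ with $o(n)$ hidden neurons. If also $k=O(\log v)$, then $O(\log^2v)$ hidden neurons suffice. No network does so if $2\le k\le(2-\epsilon)\ln v/I(p)$.*

Our last result concerns patterns with no structure at all.

**Theorem 3.** *(a) Any set of at most $n^2/400$ patterns at pairwise Hamming distance at least $n^{2/3}$ can be stored with robustness index $1/2$ using $O(\log n)$ hidden neurons. Recall takes polynomially many sweeps.*

*(b) For each $p$ there is a constant $C$ such that, for any $h=h(n)\le n$, the following holds with probability tending to $1$. Given $Cn\min\{n,32^h\}$ independent uniform patterns, no network with $h$ hidden neurons recovers each of them from $(\mathbf x_p,\mathbf 0)$ with probability at least $1/2$.*

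Random patterns satisfy the hypothesis of (a) with high probability. Thus $\Theta(\log n)$ hidden neurons are necessary and sufficient for capacity $\Theta(n^2)$, and even $n$ hidden neurons improve only the constant. One can also devote $O(\log n)$ coordinates of the patterns to the hidden circuit. A network with no extra neurons then recalls $\Theta(n^2)$ random patterns with all but $O(\log n)$ bits correct, although exact recall stops at $2n$.

**Discussion.** Symmetric pairwise weights, the absence of self-connections, and asynchronous updates together cost an associative memory only a few neurons compared with a general in-place decoder. Our networks have three limitations.

First, their weights are designed, not learned. Those in Theorem 3 have $O(n)$ bits, and the counting argument for part (b) shows that this order of precision is necessary.

Second, they tolerate random noise but not adversarial noise. A word of the correct weight with an intact tag is a fixed point, so the basins do not contain large Hamming balls.

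Third, the networks for logarithmic cliques search exhaustively and take $v^{O(\log v)}$ sweeps. They do not improve on polynomial-time algorithms for hidden cliques [16].

It remains open how the robust capacity grows when $h=o(\log n)$, and whether a local learning rule can find networks of this kind.

**References**

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).
3. C. Hillar and N. M. Tran, *Robust exponential memory in Hopfield networks*, arXiv:1411.4625.
4. I. Fiete, D. J. Schwab and N. M. Tran, arXiv:1407.6029.
5. C. Hillar, T. Chan, R. Taubman and D. Rolnick, Entropy **23**(11) (2021).
6. R. Chaudhuri and I. Fiete, *Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes*, NeurIPS (2019).
7. M. Murray, T. Chan, K. Karhadkar and C. J. Hillar, arXiv:2512.14338.
8. P. Orponen, Neural Comput. **8**, 403 (1996).
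9. J. Šíma, P. Orponen and T. Antti-Poika, Neural Comput. **12**, 2965 (2000).
10. D. Krotov and J. J. Hopfield, *Large associative memory problem in neurobiology and machine learning*, ICLR (2021).
11. M. Shafiei Kafraj, D. Krotov and P. E. Latham, arXiv:2601.00984.
12. M. Sipser and D. Spielman, IEEE Trans. Inf. Theory **42**, 1710 (1996).
13. E. Goles and J. Olivos, Inf. Control **51**, 98 (1981).
14. P. Orponen, Theor. Comput. Sci. **174**, 123 (1997).
15. B. Hajek, Y. Wu and J. Xu, IEEE Trans. Inf. Theory **63**, 4729 (2017).
16. N. Alon, M. Krivelevich and B. Sudakov, Random Struct. Algorithms **13**, 457 (1998).
17. C. Greene and D. Kleitman, J. Combin. Theory A **20**, 80 (1976).
18. I. Benjamini, G. Cohen and I. Shinkar, Israel J. Math. **212**, 677 (2016).
19. Y. Abu-Mostafa and J. St. Jacques, IEEE Trans. Inf. Theory **31**, 461 (1985).
20. H. Spink, *Local maxima of quadratic Boolean functions*, arXiv:1310.1570.
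21. V. Vapnik and A. Chervonenkis, Theory Probab. Appl. **16**, 264 (1971).

---

# Supplementary Info

## I. Programmable networks

Throughout, $n$ is large, $n_0=\lfloor n/2\rfloor$, and $[\,\cdot\,]$ denotes a truth value. We specify a network by giving $-E$, which may be any multilinear polynomial of degree two. The field of a neuron is the corresponding partial derivative.

No field in our networks is ever zero. Substituting $1-x_j$ for $x_j$ in the energy therefore gives a network with the same dynamics and coordinate $j$ complemented.

Fix integers $s\ge\log_2n$, $B\ge0$ and $r\ge0$, with $R:=2^r+12\le n_0$. Fix also a symmetric table $T$ with zero diagonal, whose entries are multiples of $2^{-B}$ in $[0,2^{O(s)}]$. Put
$$S_j=\sum_iT_{ij}x_i.$$

A *program* is a Turing machine with $O(s)$ cells and prescribed initial contents that halts within $2^{O(s)}$ steps. It keeps a number $w$, equal to $n_0$ plus a signed $r$-bit integer, and initially $w=n_0$. It acts on a word $\mathbf x\in\{0,1\}^n$, initially of weight $n_0$, through four instructions:

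1. Read $x_j$.
2. Flip $x_j$, provided $|\mathbf x|$ stays within $2$ of $w$.
3. Read $\lfloor S_j\rfloor$.
4. When $|\mathbf x|=w$, change $w$. The word becomes an uncontrolled word of the new weight.

The program must halt with $|\mathbf x|=w$, and this word is its output.

**Proposition 1.** *For every program there is a network with $O(s)$ hidden neurons, integer parameters of magnitude $2^{O(s+B)}$, and tags $\mathbf z_w$, with the following properties.*

*(i) There are $s$ disjoint pairs of hidden neurons that are on in every tag. Call a hidden state* ready *if both neurons of some pair are off.*

*(ii) From $(\mathbf y,\mathbf z)$ with $\mathbf z$ ready, and for any sweep orders, the dynamics converges in $2^{O(s)}$ sweeps to $(\mathbf x,\mathbf z_{|\mathbf x|})$. Here $\mathbf x$ is an output of the program on a word $\mathbf y'$ of weight $n_0$.*

*(iii) Let $\Delta=\big||\mathbf y|-n_0\big|$, and let the* excess value *be $[\,|\mathbf y|>n_0]$. Then $\mathbf y'$ differs from $\mathbf y$ only among the first $\Delta$ visible neurons of the first sweep that hold the excess value in $\mathbf y$, and in at most $3R$ other places.*

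The zero state is ready. The $p$-corruption of any hidden state is ready with probability at least $1-(1-p^2)^s$. The proof of Proposition 1 rests on the next four lemmas.

## II. Symmetric wiring

A *circuit* is an ordered list of $K=O(s)$ units, together with an initial state. Each unit has an *output* neuron $a$. A *literal* available to a unit is a constant, the output of an earlier unit, or the negation of such an output. There are two kinds of unit.

- A *gate* is one neuron, with rule $a\leftarrow l_1\wedge l_2$ or $a\leftarrow l_1\vee l_2$ for literals $l_1,l_2$.
- A *latch* has a second neuron $g$, its *trigger*, and rules
$$g\leftarrow l\wedge\big(a\vee[\lambda>0]\big),\qquad a\leftarrow g.$$
The literal $l$ is its *enable*, and $[\lambda>0]$ is its *test*. Here $\lambda$ is an affine function of the visible neurons and the outputs of other units, earlier or later. It has integer coefficients of magnitude $2^{O(s)}$ and takes only odd values.

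A test can express that some outputs take prescribed values, or that an output is on and an integer linear inequality holds.

The hidden neurons consist of a circuit and $s$ *restart pairs* $(g'_i,a'_i)$. Let $Z$ be the number of $i$ with $a'_i=0$. Let $D$ be the number of circuit neurons that differ from their initial values. Both are affine functions of the state.

Some outputs will encode integers $2\ell,\gamma_0,\gamma_1,\gamma_2$, each an affine function of outputs with integer coefficients of magnitude $2^{O(s)}$. We call $\ell$ the *level*. Fix an even integer $\Lambda=2^{O(s)}$ such that $S_j\le\Lambda/2-1$ always. Put $\varepsilon=2^{-B-1}$ and define
$$\psi_j=S_j+2\Lambda\sum_i(i-j)^2x_i+\gamma_0+\gamma_1j+\gamma_2j^2+\varepsilon,\tag{1}$$
$$\phi_j=L\Big(2\ell-1-2\sum_{i\ne j}x_i\Big)-\eta Z+\psi_j.\tag{2}$$
Here $\eta$ and $L$ are integers of magnitude $2^{O(s)}$, with $\eta>\max|\psi_j|$ over all states and $L>(s+1)\eta$. Thus $\phi_j$ is an odd multiple of $\varepsilon$, and it has the sign of its first term whenever that term is nonzero.

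**Lemma 1.** *There is a Hopfield network with integer parameters of magnitude $2^{O(s+B)}$, and no zero fields, whose updates in every state are as follows.*

- *Visible neurons obey $x_j\leftarrow[\phi_j>0]$.*
- *A circuit neuron obeys its rule if $Z=0$, and takes its initial value if $Z>0$.*
- *Restart pairs obey $g'_i\leftarrow a'_i\vee[D=0]$ and $a'_i\leftarrow g'_i$.*

*Proof*: The function $\phi_j$ does not involve $x_j$, and its coefficient of $x_i$ is symmetric in $i$ and $j$. So there is a multilinear quadratic $H$, vanishing at $\mathbf x=\mathbf 0$, with $\partial H/\partial x_j=\phi_j$.

Put $\kappa=2s+1$ and $W_k=10^{K-k}W$. To unit $k$ assign
$$H_k=\begin{cases}W_k\,a(2l_1+2l_2-3)&\text{for an AND gate,}\\ W_k\,a(2l_1+2l_2-1)&\text{for an OR gate,}\\ W_k\big(4g(l-1)+a(2g-1)\big)+\kappa g\lambda&\text{for a latch,}\end{cases}$$
and set
$$-E=VH+\sum_kH_k-W'ZD+\sum_{i=1}^s\Big(W''a'_i(2g'_i-1)+g'_i(1-2D)\Big).$$
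We choose the integers $V,W,W',W''$ in this order.

Let $V\varepsilon$ be an integer exceeding the largest total contribution of the terms $\kappa g\lambda$ to a visible field. This gives the visible rule.

The last sum contributes at most $2s$, in absolute value, to the field of a circuit neuron. Choose $W$ so that this sum, $VH$, and the terms $\kappa g\lambda$ together contribute less than $W/2$ to any such field.

Suppose $Z=0$. The output of unit $k$ receives from $H_k$ a nonzero multiple of $W_k$, with the sign that its rule requires. All other contributions total less than $4\sum_{k'>k}W_{k'}+W/2<W_k$, so the output obeys its rule.

A trigger has field $W_k(4l-4+2a)+\kappa\lambda$, up to an error of at most $2s$. This is negative if $l=0$ and positive if $l=a=1$. If $l=1$ and $a=0$, it has the sign of $\lambda$, since $\kappa|\lambda|>2s$.

Choose $W'$ larger than the total of all other contributions to any circuit field. When $Z>0$, the term $-W'ZD$ then forces the initial values. Finally, the restart neurons have fields
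$$2W''a'_i+1-2D\qquad\text{and}\qquad W''(2g'_i-1)+W'D+V\eta|\mathbf x|.$$
Taking $W''>2KW'+V\eta n$ gives their rules. Since $K=O(s)$, all constants can be taken of magnitude $2^{O(s+B)}$. $\blacksquare$

## III. A clocked controller

In this section $Z=0$, so all units obey their rules.

The circuit begins with a *clock* of depth $\nu$. Its first unit is a gate $u_\nu\leftarrow1$. Then, for $i=\nu,\dots,1$, come the following units:

- latches $(g_i^c,a_i^c)$ for $c=0,1$, with enable $[u_i=c]$;
- gates $o_i^c\leftarrow[u_i=c]\wedge\neg a_i^c$ for $c=0,1$;
- a gate $u_{i-1}\leftarrow o_i^0\vee o_i^1$.

Let $C_i$ consist of the units from $u_i$ through $u_0$. Its *rest state* $\mathcal R_i^c$ has $u_i=c$. For $i\ge1$, it also has $g_i^c=a_i^c=1$, the other latch and both gates $o_i^0,o_i^1$ off, and $C_{i-1}$ in $\mathcal R_{i-1}^0$. Both latches at depth $i$ test whether the outputs of $C_{i-1}$ agree with $\mathcal R^1_{i-1}$.

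In a rest state, no neuron of $C_i$ other than $u_i$ can change. The clock starts in $\mathcal R^0_\nu$.

**Lemma 2.** *Suppose $C_i$ is in $\mathcal R_i^{1-c}$, and $u_i$ switches to $c$ and stays there. Then $C_i$ reaches $\mathcal R_i^c$, and its outputs do not agree with $\mathcal R_i^c$ any earlier. Call this a* run *of $C_i$. For $i\ge1$, every order of updates produces the events*
$$o_i^c\text{ on},\quad\text{run of }C_{i-1}\text{ to }\mathcal R^1_{i-1},\quad g_i^c\text{ on},\quad a_i^c\text{ on},\quad o_i^c\text{ off},\quad\text{run of }C_{i-1}\text{ to }\mathcal R^0_{i-1}\tag{3}$$
*in this order. The only other changes are that $g_i^{1-c}$ and then $a_i^{1-c}$ turn off.*

*Proof*: We use induction, the case $i=0$ being trivial. The latch with index $1-c$ is disabled and turns off. This affects nothing else in $C_i$, since $u_i=c$ holds $o_i^{1-c}$ at $0$.

Among the remaining neurons, only $o_i^c$ can change at first. It turns on and holds $u_{i-1}$ at $1$, which produces the first run. By induction, the test of $g_i^c$ becomes true exactly when that run ends. The only possible changes are then, in turn, that $g_i^c$ turns on, $a_i^c$ turns on, $o_i^c$ turns off, and $u_{i-1}$ turns off. The latch now holds itself on, so the second run completes.

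The outputs can agree with $\mathcal R_i^c$ only if $a_i^c=1$, $u_{i-1}=0$ and $a_i^{1-c}=0$. In that case the second run has begun and the other latch is off. By induction, agreement on $C_{i-1}$ means that the second run has ended. $\blacksquare$

A run of $C_i$ switches $u_0$ exactly $2^i$ times, so it contains at least $2^i-2$ complete sweeps. It lasts $O(2^i)$ sweeps, because it has $O(2^i)$ events and every complete sweep produces at least one.

Fix a depth $d$ with $1\le d\le\nu-2$, and append three gates:
$$P_1\leftarrow u_{d+1}\wedge o_d^1,\qquad P_2\leftarrow u_{d+1}\wedge o_d^0,\qquad P_3\leftarrow\neg u_{d+1}\wedge o_d^1.$$
By (3), in each of the $2^{\nu-d-2}$ runs of $C_{d+2}$, the three right-hand sides are true on three disjoint intervals, in this order. We call these intervals *phases*. Every phase contains a run of $C_{d-1}$, and so does the gap that follows it.

A *controller* is a machine with a state $\mathbf q$ of $O(s)$ bits and an initial state $\mathbf q^0$. It has three *sensor* bits $\sigma$, each an integer linear inequality in $\mathbf x$ and $\mathbf q$ with coefficients of magnitude $2^{O(s)}$. Its step $\mathbf q\mapsto F(\mathbf q,\sigma)$ is computed by $G=O(s)$ gates.

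A Turing machine on $O(s)$ cells is a controller: record the tape, the finite control, and the head position in unary. To implement a controller, append the following units.

- One *buffer* latch for each bit of $(\mathbf q,\sigma)$. It has enable $\neg P_1$, and it tests whether both $P_2$ and that bit are on.
- The gates of $F$, applied to the buffer, with results $F_k$.
- Gates $e_k\leftarrow\neg P_3\vee F_k$.
- Latches with outputs $q_k$, enables $e_k$, and tests $P_3\wedge F_k$.

Initially the buffer is off, both neurons of the latch for $q_k$ equal $q_k^0$, and all appended gates agree with their rules. Choose $d$ minimal with $2^{d-1}\ge G+7$.

**Lemma 3.** *Start the circuit in its initial state. Suppose that the visible neurons come to rest within one complete sweep, both initially and after each controller step. Then $\mathbf q$ performs $2^{\nu-d-2}$ steps of the controller, with each bit changing at most once per step. The circuit then rests, and its buffer holds the arguments of the last step.*

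*Proof*: Every phase and every gap contains at least $G+5$ complete sweeps. While $P_3=0$, each $e_k$ stays on and the latches for $\mathbf q$ keep their values.

Phase 1 clears the buffer. Phase 2 copies $(\mathbf q,\sigma)$ into it, and the visible neurons are at rest by then. In the next gap, $P_2$ turns off and the gates of $F$ settle.

In phase 3, if $F_k=1$, then $e_k$ stays on and the test is true, so $q_k$ turns on or stays on. If $F_k=0$, then the test is false and $e_k$ turns off, so $q_k$ turns off or stays off. In the next gap, $P_3$ turns off and every $e_k$ returns to $1$. $\blacksquare$

## IV. Starting from noise

We now fix the encoding of the level. The controller's tape contains $w$ and twelve bits $c_1,\dots,c_{12}$, and
$$\ell=w+\tfrac12(c_1+\dots+c_{12})-3.$$
In $\mathbf q^0$, six of these bits are on, so $\ell=n_0$. The pairs in Proposition 1(i) are the restart pairs.

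**Lemma 4.** *Start from $(\mathbf y,\mathbf z)$ with $\mathbf z$ ready. Within four sweeps there is a time $t_0$ at which the circuit is in its initial state and from which $Z=0$ forever. Within one further complete sweep, the visible neurons rest at a word $\mathbf y'$ of weight $n_0$ satisfying Proposition 1(iii).*

*Proof*: Once either neuron of a restart pair has been updated, $a'_i\le g'_i$ holds forever. So $Z$ cannot increase after the first sweep. If $Z$ remains positive, the second sweep makes $D=0$, the third turns on all $g'_i$, and the fourth turns on all $a'_i$. Let $t_0$ be the first time from which $Z=0$ forever.

Some pair equals $(0,0)$ at the start. Consider the last time at which any pair does. The next update turns on its trigger, so $D=0$ at that time. No $a'_i$ turns off afterwards, since that would create another pair $(0,0)$. Hence $Z>0$ from that time until $t_0$, and so $D=0$ at $t_0$.

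Next we follow $\mathbf q$. Let $t_1$ be the first time with $D=0$. Until $t_1$, an initial pair $(0,0)$ cannot change. So $Z>0$, each bit of $\mathbf q$ changes at most once, and $t_1$ occurs by the end of the first sweep.

In the rest of that sweep, each circuit neuron is updated at most once, starting from its initial value. Such an update either follows the neuron's rule or changes nothing. By (3), phase 3 cannot begin until $u_{d+1}$ has switched twice. Therefore $\mathbf q=\mathbf q^0$ for the rest of the first sweep. After that sweep, $Z>0$ until $t_0$. Thus $\mathbf q=\mathbf q^0$ from $t_1$ until the controller's first step.

Before that step, then, either $Z>0$ or $\ell=n_0$. In both cases (2) gives the rule
$$x_j\leftarrow\Big[\sum_{i\ne j}x_i<\lfloor\ell\rfloor\Big].$$
Every visible flip therefore moves $|\mathbf x|$ one step toward $\lfloor\ell\rfloor$. This target stays within $R$ of $n_0$. Its total variation is at most $R$, because each bit of $\mathbf q$ changes at most once.

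Until $|\mathbf x|$ first comes within $R$ of $n_0$, exactly the neurons holding the excess value flip when visited. There are at most $\Delta$ such flips. At that moment $|\mathbf x|$ is within $2R$ of the target, so at most $3R$ flips follow. One complete sweep at level $n_0$ brings the weight to $n_0$. $\blacksquare$

## V. Reading and writing

*Proof of Proposition 1*: Give the controller binary registers for signed integers $\gamma_0,\gamma_1,\gamma_2$ and for an integer $\rho\ge0$, each with $O(s)$ bits. It changes at most one bit of these registers, of $w$, or of the $c_i$ in each step. Its sensors are
$$[m_k\ge\rho],\qquad\text{where } m_k=\sum_jj^kx_j\quad(k=0,1,2).$$
By Lemma 4, the controller starts properly on $\mathbf y'$. We now implement the four instructions. Along the way we check that the visible neurons settle within one sweep, as Lemma 3 requires.

Call the word *locked* if $\ell=|\mathbf x|$. The first term of (2) is then $L$ for active neurons and $-L$ for silent ones. So the word does not change, whatever the $\gamma_i$ are. The controller can find $m_0,m_1,m_2$ by binary search on $\rho$. It then knows the quadratic polynomial
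$$i\mapsto\sum_{i'}(i'-i)^2x_{i'}=m_0i^2-2m_1i+m_2.$$
Given $j$ and an integer $\tau\in[0,\Lambda/2]$, it can therefore set the $\gamma_i$ so that, for either choice of sign and all $i$,
$$\psi_i=S_i-\tau+\varepsilon\pm\Lambda(i-j)^2.\tag{4}$$
Note that $|S_i-\tau+\varepsilon|<\Lambda$ for every word.

An *upward probe* uses the minus sign in (4) and then raises $\ell$ by $1/2$. The first term of (2) is now $2L$ for active neurons and $0$ for silent ones. Since $\psi_i<0$ for $i\ne j$, only $j$ can change. It does so exactly when $x_j=0$ and $S_j\ge\tau$.

If $j$ turns on, the first term becomes $-2L$ for silent neurons and $0$ for active ones. By (1), formula (4) now holds with the plus sign and the new values of $S_i$. Hence $\psi_i>0$ for $i\ne j$, while $\psi_j$ is unchanged and positive. Nothing else moves.

A *downward probe* uses the plus sign and lowers $\ell$ by $1/2$. The first term of (2) is $0$ for active neurons and $-2L$ for silent ones. Only $j$ can change, and it does so exactly when $x_j=1$ and $S_j<\tau$. If it does, the first term becomes $2L$ for active neurons and $0$ for silent ones. Formula (4) then holds with the minus sign, so all $\psi_i$ are negative and nothing else moves.

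After either probe, the controller measures $m_0$ and moves $\ell$ by $1/2$ to lock the word again.

An upward probe with $\tau=0$ always leaves $x_j=1$, and a downward probe with $\tau=\Lambda/2$ always leaves $x_j=0$. The change in $m_0$ reveals the old value, which can then be restored. This gives instructions 1 and 2. Binary search on $\tau$, undoing each flip, gives instruction 3. Throughout, $\ell$ stays within $3$ of $w$, so the twelve bits $c_i$ suffice.

For instruction 4, the controller rewrites $w$ one bit at a time. The level remains an integer in $[0,n]$, and $|\mathbf x|$ reaches it within a sweep.

Each instruction takes $2^{O(s)}$ steps. When the program halts, the controller puts everything except $w$ into a standard halting configuration, with $\ell=w$ and $\rho=0$. The word stays locked during this cleanup if the $c_i$ are always kept in the form $1\cdots10\cdots0$, which we do.

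Choose $\nu=O(s)$ so that the clock outlasts the controller by at least one step. All sensors equal $1$ in the last step, so the final hidden state depends only on $w$. This is the tag $\mathbf z_w$. $\blacksquare$

## VI. Proofs of Theorems 1, 2

A program with $r=0$ must keep its word almost balanced, whereas an in-place algorithm need not. We bridge this gap with the parenthesis matching of [17]. Its Lipschitz property is essentially due to [18].

Let $n$ be even. Read each $0$ of $\mathbf x$ as an opening parenthesis and each $1$ as a closing one, and match them in the usual way. The unmatched positions spell $1^a0^b$, where $a-b=2|\mathbf x|-n$. Let $\mu(\mathbf x)$ be the balanced word obtained by rewriting these positions as $1^{(a+b)/2}0^{(a+b)/2}$. The map $\mu$ fixes balanced words.

**Lemma 5.** *Each bit of $\mu(\mathbf x)$ is computable from $\mathbf x$ in space $O(\log n)$. Each bit of $\mathbf x$ is computable from $\mu(\mathbf x)$ and $|\mathbf x|$ in the same space. Changing one bit of $\mathbf x$ changes at most four bits of $\mu(\mathbf x)$.*

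*Proof*: Consider the walk from $0$ that steps up at each $1$ and down at each $0$. The unmatched ones are the steps at which it reaches a new maximum. Reversing and complementing the word preserves the matching and exchanges unmatched ones with unmatched zeros. So all unmatched positions can be recognized and counted in logarithmic space.

Rewriting these positions as any word $1^{a'}0^{b'}$ creates no new match. Hence $\mathbf x$ and $\mu(\mathbf x)$ have the same unmatched positions. This proves the first two claims.

Let $\mathbf x'$ arise from $\mathbf x$ by turning a $0$ into a $1$. By the symmetry above, we may assume that $t=|\mathbf x|-n/2\ge0$. The walk is raised by $2$ from the changed position onward. Every step to a new maximum remains one, and the overall maximum grows by at most $2$. So the sets of unmatched ones satisfy $U\subseteq U'$ and $|U'\setminus U|\le2$.

The map $\mu$ clears the last $t$ elements of $U$ in $\mathbf x$, and the last $t+1$ elements of $U'$ in $\mathbf x'$. The latter consist of $i\le2$ new elements and the last $t+1-i$ elements of $U$. The two cleared sets therefore differ in $i+|1-i|\le3$ places. $\blacksquare$

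*Proof of Theorem 1*: Take $r=B=0$, and divide the algorithm's table among the $\binom n2$ entries $T_{ij}$, with $O(s)$ bits each. A program reads $T_{ij}$ by comparing $S_j$ before and after flipping $x_i$, and then restoring $x_i$.

The program keeps the scratch tape and the head positions in its own cells. It represents the contents $\mathbf u$ of the main tape by the visible word $\mu(\mathbf u)$ and the number $|\mathbf u|$. By Lemma 5, it can read any bit of $\mathbf u$. To change a bit, it first lists the positions at which $\mu(\mathbf u)$ must change, and then flips them. There are at most two flips in each direction, so instruction 2 applies.

The input $\mathbf y'$ and the output $f(\mathbf y')$ are balanced, so they represent themselves. Proposition 1 now gives the first statement, with $3R=39$.

For the converse, put the parameters and the update order in the table, and keep the hidden neurons on the scratch tape. Adding $1/2$ to every threshold leaves the dynamics unchanged and makes each flip lower the energy by at least $1/2$. The energy has range $2^{O(s)}$, so direct simulation takes $2^{O(s)}$ steps. $\blacksquare$

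*Proof of Theorem 2*: Choose a mask $\xi\in\{0,1\}^n$ with
$$\big||\mathbf x\oplus\xi|-n/2\big|\le\sqrt{ns}\qquad\text{for all }\mathbf x\in X_n.$$
One exists because, by Hoeffding's inequality, a random mask fails with probability at most $2^s\cdot2e^{-2s}<1$. Append $2\sqrt{ns}+O(1)$ padding bits, making the total length even. Extend each masked pattern to a balanced word by a padding of the form $1\cdots10\cdots0$.

Let $f$ ignore the padding, search all names for a masked pattern nearest to its input, and write that pattern with its padding. This map is computed in place with size $O(s)$. Apply Theorem 1, complement the neurons where $\xi$ is $1$, and count the padding neurons as hidden.

Fix $\mathbf x$ and $p<\alpha^*$, and choose $\delta>0$ with $p+2\delta<\alpha^*$. Let $\mathcal F$ be the collection of error sets for which $\mathbf x$ is not the unique nearest pattern. A set lies in $\mathcal F$ exactly when it contains at least half of the positions where $\mathbf x$ differs from some other pattern. Thus $\mathcal F$ is closed under enlargement, and it has probability $o(1)$ at every noise rate up to $p+2\delta$.

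Generate the update order by sorting independent uniform labels in $[0,1]$. For either cue, $\Delta=O(\sqrt{ns})=o(n)$ with high probability, whatever the padding contains. At least $n/2$ neurons hold the excess value. So, with high probability, the first $\Delta$ of them have labels below $\delta$.

Let $A$ be the set of pattern coordinates that are corrupted or have label below $\delta$. It contains each coordinate independently with a common probability at most $p+\delta$. Outside an event of probability $o(1)$, Proposition 1(iii) shows that recall can fail only if adding at most $39$ points puts $A$ in $\mathcal F$.

Let $\pi$ be the probability of this last event. Add each coordinate to $A$ independently with probability $\delta$. The result lies in $\mathcal F$ with probability at least $\delta^{39}\pi$, and its noise rate is at most $p+2\delta$. Hence $\pi=o(1)$, uniformly in $\mathbf x$.

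For the converse, a network started at $(\mathbf x_p,\mathbf 0)$ is a randomized decoder. For a uniformly chosen pattern, no decoder does better than choosing a nearest pattern with ties broken at random. On an orbit, the error probability of that rule is the same for all patterns, and it is at least half the probability of $\mathcal F$. Robust storage at noise $p$ therefore implies $p\le\alpha^*$. $\blacksquare$

*Proof of Corollary 1*: The threshold is a special case of [15], and we include the short calculation. Write $\mathrm{KL}$ for binary relative entropy, so that $I(p)=\mathrm{KL}(1-p\,\|\,p)$.

Replacing $t$ vertices of a clique removes $n_t=\binom k2-\binom{k-t}2\ge t(k-1)/2$ edges and adds the same number. Fix $\beta\in(p,1-p)$. If the new clique is at least as near to the cue as the old one, then the cue has density at most $\beta$ on the removed edges or at least $\beta$ on the added edges. By Chernoff's bound, the failure probability is at most
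$$\sum_{t=1}^k\Big(k^te^{-2(1-p-\beta)^2n_t}+(kv)^te^{-\mathrm{KL}(\beta\|p)\,n_t}\Big).$$
This tends to $0$ when $k\ge(2+\epsilon)\ln v/I(p)$ and $\beta$ is close enough to $1-p$. The same holds for slightly larger $p$, so $p<\alpha^*$ and Theorem 2 applies.

Names have $O(k\log v)$ bits. Any mask of weight $n_0$ needs only $O(k^2)$ padding bits. For $k=O(\log v)$, this gives $O(\log^2v)$ hidden neurons.

For the converse, compare the cue with a random graph of edge density $p$. This bounds the mutual information between a uniform clique and its cue by $\binom k2I(p)$. The clique has entropy at least $k\ln(v/k)$. When $2\le k\le(2-\epsilon)\ln v/I(p)$, Fano's inequality gives error probability at least $\epsilon/2-o(1)$. $\blacksquare$

## VII. Quadratic storage

To store $\Theta(n^2)$ patterns we need table entries with $\Theta(n)$ digits, far more than the controller can hold. We read these digits with the help of visible neurons that have not yet received their final values.

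*Proof of Theorem 3(a)*: Call positions $1,\dots,n_0$ the *left half* and the others the *right half*. Put $t_*=\lceil60\ln n\rceil$. Apply a random permutation of coordinates and a random mask to the patterns. By Hoeffding's inequality and a union bound, some choice has all three of these properties:

- Any two patterns differ in at least $n^{2/3}/3$ positions of the right half.
- For every $t\ge t_*$, the first $t$ bits of each pattern have weight between $t/3$ and $2t/3$.
- Each pattern has weight within $2\sqrt{n\ln n}$ of $n/2$.

It suffices to store the transformed patterns. Take $s=\lceil\log_2n\rceil$ and $B=n$. Choose $r$ so that $w$ can equal the weight of any pattern and $R=O(\sqrt{n\log n})$.

*The table.* The right half contains at least $n^2/10$ pairs of positions. Assign $40$ of these pairs to each pattern $\mathbf u$, using no pair twice. If $\{i,j\}$ is the $a$-th pair assigned to $\mathbf u$, set
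$$T_{ij}=\sum_{k\ge1}u_{40(k-1)+a}\,2^{1-2k},$$
where bits beyond position $n$ are zero. For $2e\le n_0$ and every $j$ in the right half, set $T_{2e-1,\,j}=2^{-e}$. Extend $T$ symmetrically, with all other entries zero.

*Reading one bit.* Suppose the program wants $u_t$, where $t=40(k-1)+a$ with $1\le a\le40$. Let $\{i,j\}$ be the $a$-th pair of $\mathbf u$. Put $b=2k\le t/20+2$, and suppose that the first $2b$ neurons spell $0101\cdots01$. These neurons lie in the left half. Let $S$ be the current value of $S_j$.

For $e=1,\dots,b$, swap neurons $2e-1$ and $2e$, which adds $2^{-e}$ to $S_j$. Undo the swap if $\lfloor S_j\rfloor$ increases. By induction, the first $e-1$ binary digits of the fractional part of $S_j$ are ones just before swap $e$, and its later digits are those of $S$. So swap $e$ is undone exactly when the $e$-th fractional digit of $S$ is $1$.

The program remembers only the last two digits, which give $\lfloor2^bS\rfloor\bmod4$. It then restores the first $2b$ neurons.

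Perform this measurement once with $x_i=1$ and once with $x_i=0$, and then restore $x_i$. Modulo $4$, the two results differ by $\lfloor2^bT_{ij}\rfloor$ or by $\lfloor2^bT_{ij}\rfloor+1$. Since
$$\lfloor2^bT_{ij}\rfloor\equiv2u_t\pmod 4,$$
this determines $u_t$. The procedure uses $O(\log n)$ cells and keeps $|\mathbf x|$ within $2$ of $w$.

*Identifying the pattern.* With high probability, $\mathbf y'$ differs from the visible cue in $O(\sqrt{n\log n})$ places, and its left half contains at least $n/7$ ones and $n/7$ zeros. If the latter condition fails, the program simply halts.

Swaps inside the left half create an alternating prefix long enough to read every bit of every pattern. The program finds a pattern $\mathbf u$ nearest to $\mathbf y'$ on the right half, and records its index.

This choice is wrong only if the noise covers a fraction $1/2-o(1)$ of the right-half positions where the true pattern differs from some other pattern. For fixed $p<1/2$, the probability of this is at most $n^2e^{-\Omega(n^{2/3})}$.

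*Writing the pattern.* The program sets $w=|\mathbf u|$ by instruction 4. It then works from position $n$ downward. When it reaches position $t>t_*$, all later positions agree with $\mathbf u$. The first $t$ neurons therefore have the same weight as the first $t$ bits of $\mathbf u$, so they include at least $t/3$ ones and $t/3$ zeros.

Since $t/20+2\le t/3$, swaps among these neurons create the prefix needed to read $u_t$. One further swap among them, if needed, puts $u_t$ in position $t$.

At $t=t_*$, the program creates the prefix once more and reads all of $u_1,\dots,u_{t_*}$ into its own $O(\log n)$ cells. It writes these bits by swaps among the first $t_*$ neurons, and halts.

The program runs in polynomial time and does not depend on $p$. Proposition 1 completes the proof. $\blacksquare$

## VIII. Limits on storage

We use two published results.

- Spink's theorem [20]: a quadratic function on $\{0,1\}^t$ has at most $\binom t{\lfloor t/2\rfloor}\le2^t/\sqrt t$ strict local minima.
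- The Vapnik–Chervonenkis inequality [21]: suppose a class of sets has at most $\Pi$ distinct traces on any $2M$ points, and take $M\ge2/\epsilon^2$ independent samples. The probability that some set in the class has empirical frequency differing from its true probability by more than $\epsilon$ is at most $4\Pi e^{-\epsilon^2M/8}$.

*Proof of Theorem 3(b)*: Let $M$ be the number of patterns. We first rule out $M\ge C_1n^2$ by counting networks, as in [19].

On $N\le2n$ neurons, each neuron computes one of at most $2^{N^2}$ threshold functions. So there are at most $2^{8n^3}$ distinct dynamics. For one of them, let $Y$ be the set of words recovered from $(\mathbf x_p,\mathbf 0)$ with probability at least $1/2$. Then
$$\frac{|Y|}2\le\sum_{\mathbf x,\mathbf y}\mathbb P(\mathbf x_p=\mathbf y)\,\mathbb P\big((\mathbf y,\mathbf 0)\text{ leads to }\mathbf x\big)\le(1-p)^n2^n.$$
The probability that all $M$ patterns lie in some such $Y$ is at most $2^{8n^3}\big(2(1-p)^n\big)^M$. This tends to $0$ when $M\ge C_1n^2$ and $C_1=C_1(p)$ is large.

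Put $t=16\cdot4^h$. If $t>n$, then $32^h>n/16$, and the bound just proved suffices. Suppose then that $t\le n$, and take $M=C_2n\,32^h$.

If all $M$ patterns extend to fixed points, then at least $M2^{-h}$ of them share a tag. Absorb that tag into the visible thresholds, and raise the thresholds slightly to remove ties without changing any update. Let $A$ be the set of visible words at which the first $t$ neurons are stable.

For each setting of the other $n-t$ neurons, the words of $A$ are strict local minima of a quadratic function on $\{0,1\}^t$. By Spink's theorem, $A$ has density at most $2^{-h}/4$. Yet it contains a fraction at least $2^{-h}$ of the patterns.

Membership in $A$ is determined by $t$ threshold functions of $n-1$ variables. Each such function has at most $(2eM/n)^n$ traces on $2M$ points [2]. So the class of all possible sets $A$ has $\Pi\le(2eM/n)^{nt}$. Taking $\epsilon=2^{-h-1}$, the probability that such an $A$ exists is at most
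$$4\exp\Big(16\cdot4^h\,n\ln\big(2eC_2\,32^h\big)-C_2\,8^h\,n/32\Big).$$
For a large absolute constant $C_2$, this is at most $4e^{-n}$ for every $h$. Taking $C=\max\{16C_1,C_2\}$ proves the claim. $\blacksquare$
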